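\documentclass{article}

\usepackage[english]{babel}\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}\subsectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bu}{{\mathbf 1}}
\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\jj}{{\boldsymbol j}}
\newcommand{\kk}{{\boldsymbol k}}
\newcommand{\nn}{{\boldsymbol n}}
\newcommand{\xx}{{\boldsymbol x}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\glt}{\sim_{\rm GLT}}
\newcommand{\conv}{\xrightarrow{{\rm w.r.t.}\,\nn}}
\DeclareMathOperator{\rie}{RIE}
\DeclareMathOperator{\bdiag}{blockdiag}
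\DeclareMathOperator{\btril}{blocktril}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short derivation of the GLT symbols of block Jacobi/Gauss--Seidel\\
and additive/multiplicative Schwarz preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{A_n\}_n$ be a multilevel block generalized locally Toeplitz (GLT) sequence with symbol $\kappa$.
Take a fixed number of subdomains that converge, in the sense of grid point counts, to Peano--Jordan measurable sets covering $[0,1]^d$, and let $c(\xx)$ be the number of limit sets containing $\xx$.
Garoni, Rifqui and Serra-Capizzano proved that:
(a)~the block Jacobi and block Gauss--Seidel preconditioners form GLT sequences with symbol $\kappa$ if $c=1$ a.e.;
(b)~the additive and multiplicative Schwarz preconditioners form GLT sequences with symbols $\kappa/c$ and $\kappa$, respectively, if they are defined and $\kappa$ is invertible a.e.
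We give a shorter proof of both theorems in their full generality.
It rests on a classical identity that expresses each local solver through the matrix obtained from $A_n$ by putting rows of the identity outside the subdomain.
No perturbation of $A_n$ and no topological argument is needed, and (b) no longer depends on~(a).
We also show by an example that the invertibility of $\kappa$ cannot be omitted from~(b).
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}\label{sec:i}

Refining the mesh in a numerical method for a linear differential problem produces matrices $A_n$ of growing size.
Very often they form a generalized locally Toeplitz (GLT) sequence.
Such a sequence carries a function $\kappa(\xx,\btheta)$, its symbol, which describes the singular values of $A_n$ for large $n$; we write $\{A_n\}_n\glt\kappa$.
Symbols follow the matrices through sums, products and, under an invertibility condition, inverses \cite{bgR,bgd,GLTbookI}.
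This makes the symbol of a preconditioner a natural first measure of its quality.

The basic preconditioners in domain decomposition are block Jacobi (BJ), block Gauss--Seidel (BGS), and their overlapping versions, additive Schwarz (AS) and multiplicative Schwarz (MS); see \cite{TW}.
For one-level sequences, the BJ/BGS symbols were found by Garoni and Serra-Capizzano \cite{GLH}.
The AS/MS symbols were studied in the same setting by Rifqui, Ratnani and Serra-Capizzano \cite{RRS1}, with detailed proofs for two subdomains, and their sequel \cite{RRS2} deals with the preconditioned matrices.
The general multilevel block case was settled by Garoni, Rifqui and Serra-Capizzano \cite[Theorems~7.1 and~7.3]{GRS}.
To describe their theorems, fix $\nu$, let the subdomains $\Omega_{1,n},\ldots,\Omega_{\nu,n}$ converge in the sense of Definition~\ref{def:conv} to regular sets $\Omega_1,\ldots,\Omega_\nu$, and let $c(\xx)$ count the limit sets containing $\xx$.
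If $\{A_n\}_n\glt\kappa$, then the following hold.
\begin{itemize}[nolistsep,leftmargin=*]
\item The block diagonal and block lower triangular parts of $A_n$ have symbols $c\kappa$ and $\frac12c(c+1)\kappa$. So the BJ/BGS preconditioners have symbol $\kappa$ when $c=1$ a.e.\ (Theorem~\ref{thm:BJ}).
\item If the subdomains and their limits cover $[0,1]^d$ and $\kappa$ is invertible a.e., then the AS and MS preconditioners, when defined, have symbols $\kappa/c$ and $\kappa$ (Theorem~\ref{thm:AS}).
\end{itemize}
The purpose of this paper is to prove these two theorems, under the same hypotheses, in a simpler way.

The obstacle is the local solver $X=R^T(RAR^T)^{-1}R$, where $R$ restricts vectors to a subdomain.
The matrix being inverted is smaller than $A$, so the GLT inversion rule does not apply to it.
In \cite{GRS,RRS1}, $X$ is extracted from the inverse of the BJ matrix associated with the subdomain and its complement.
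However, the hypotheses do not make the complementary block invertible.
For this reason, the general proof in \cite{GRS} first replaces $A_n$ by a nearby matrix, whose existence is derived from the continuity of $A\mapsto X$, the open mapping theorem and the density of invertible matrices \cite[Lemma~7.1]{GRS}.
It then combines an inversion formula for BJ matrices \cite[Theorem~6.1]{GRS} with the BJ theorem.

We replace all these steps with the identity
\begin{equation}\label{eq:key}
X=\bigl[I+D(A-I)\bigr]^{-1}D,\qquad D=R^TR,
\end{equation}
which takes two lines to check.
The matrix in brackets has the size of $A$, it is invertible whenever $X$ exists, and it is a polynomial in $A$ and $D$.
Hence all four preconditioners are built from $A_n$ and from diagonal $0$--$1$ matrices by sums, products and inverses, and their symbols are obtained by substitution.
The only results we quote are the standard rules {\bf GLT1}--{\bf GLT3} below, all of which are also used in \cite{GRS}.

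Identity \eqref{eq:key} itself is classical.
It is an instance of the Sherman--Morrison--Woodbury formula \cite{GV}, and it is the usual passage from a compression $PAP$ to the operator $PA+I-P$ in Toeplitz theory \cite{BS}.
Principal submatrices of scalar GLT sequences over a fixed regular set, and their inverses, belong to Barbarino's theory of reduced GLT sequences \cite{rg}, which we do not need.
The rank count in Lemma~\ref{lem:mask} and the final substitution in the proof of Theorem~\ref{thm:AS} come from \cite{GRS}.
What we contribute is the route between them.

Sections~\ref{sec:notation}--\ref{sec:def} fix the notation, the GLT rules and the definitions of the preconditioners.
Section~\ref{sec:prel} contains two lemmas, and Section~\ref{sec:main} derives the main results from them.
Section~\ref{sec:inv}, which is not needed for those proofs, examines the assumption that $\kappa$ is invertible.
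Section~\ref{sec:c} concludes.

\section{Multi-index notation and multilevel block matrices}\label{sec:notation}

The positive integers $d,s,t,\nu$ are fixed once and for all.
For $\nn=(n_1,\ldots,n_d)\in\mathbb N^d$, put $N(\nn)=n_1\cdots n_d$.
The notation $\ii=\bu,\ldots,\nn$ means that $\ii$ runs lexicographically over the integer vectors with $1\le i_k\le n_k$ for all $k$.
The points $\ii/\nn=(i_1/n_1,\ldots,i_d/n_d)$ are called grid points, and $N_\nn^\Omega$ is the number of them lying in a set $\Omega$.
A $d$-level $(s\times t)$-block matrix is a matrix $A=[A_{\ii\jj}]_{\ii,\jj=\bu}^\nn$ with $A_{\ii\jj}\in\mathbb C^{s\times t}$.

In all asymptotic statements, $n$ runs over an infinite subset of $\mathbb N$ and $\nn=\nn(n)$ is a given sequence with $\min_kn_k\to\infty$.
We write $\chi_\Omega$ for the indicator function of $\Omega$, $I$ and $O$ for identity and zero matrices, and $\|\cdot\|$ for the spectral norm.
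Functions that agree a.e.\ for the Lebesgue measure are identified as symbols.

\section{Overview of the theory of GLT sequences}\label{sec:GLT}

For matrix-valued functions $a$ on $[0,1]^d$ and $f\in L^1([-\pi,\pi]^d)$, let
\[ D_\nn(a)=\mathop{\rm diag}_{\ii=\bu,\ldots,\nn}a(\ii/\nn),\qquad T_\nn(f)=[f_{\ii-\jj}]_{\ii,\jj=\bu}^\nn, \]
where $f_\kk$ are the Fourier coefficients of $f$.
A sequence $\{Z_n\}_n$ of $N(\nn)s\times N(\nn)t$ matrices is zero-distributed if, for each $\varepsilon>0$, only $o(N(\nn))$ singular values of $Z_n$ exceed $\varepsilon$.
This is the case if ${\rm rank}(Z_n)=o(N(\nn))$ or $\|Z_n\|\to0$.

\begin{definition}[\textbf{GLT sequence}]
Let $A_n$ have size $N(\nn)s\times N(\nn)t$ and let $\kappa:[0,1]^d\times[-\pi,\pi]^d\to\mathbb C^{s\times t}$ be measurable.
We write $\{A_n\}_n\glt\kappa$ if there are finite sums $\sum_ja_{j,m}(\xx)f_{j,m}(\btheta)$, with $a_{j,m}$ scalar and continuous a.e.\ and $f_{j,m}\in L^1$, and numbers $\varepsilon_m\to0$, such that:
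\begin{itemize}[nolistsep,leftmargin=*]
\item the sums converge to $\kappa$ a.e.\ as $m\to\infty$;
\item for each $m$ and all large $n$, the matrix $A_n-\sum_jD_\nn(a_{j,m}I_s)T_\nn(f_{j,m})$ is the sum of a matrix of rank at most $\varepsilon_mN(\nn)$ and a matrix of norm at most $\varepsilon_m$.
\end{itemize}
\end{definition}

The definition enters our proofs only through the following published rules; see \cite{bgd} and \cite[Section~4]{bgR}.
\begin{enumerate}[nolistsep,leftmargin=37.5pt]
\item[\textbf{GLT1.}] If $a$ is continuous a.e., then $\{D_\nn(a)\}_n\glt a(\xx)$; in particular, $\{I_{N(\nn)s}\}_n\glt I_s$.
Moreover, $\{Z_n\}_n\glt O$ exactly when $\{Z_n\}_n$ is zero-distributed.
\item[\textbf{GLT2.}] If $\{A_n\}_n\glt\kappa$ and $\{B_n\}_n\glt\xi$, then $\{\alpha A_n+\beta B_n\}_n\glt\alpha\kappa+\beta\xi$ for $\alpha,\beta\in\mathbb C$, and $\{A_nB_n\}_n\glt\kappa\xi$, whenever the sizes are compatible.
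\item[\textbf{GLT3.}] If $\{A_n\}_n\glt\kappa$, every $A_n$ is invertible and $\kappa$ is invertible a.e., then $\{A_n^{-1}\}_n\glt\kappa^{-1}$.
\end{enumerate}

\section{BJ/BGS/AS/MS preconditioners}\label{sec:def}

The definitions below are those of \cite[Section~5]{GRS}, with the dependence on $\nn,s,t$ left implicit.

\begin{definition}[\textbf{block Jacobi/Gauss--Seidel preconditioners}]
For $\Omega_1,\ldots,\Omega_\nu\subseteq[0,1]^d$ and $A\in\mathbb C^{N(\nn)s\times N(\nn)t}$, put
\begin{align}
\bdiag_{\Omega_1,\ldots,\Omega_\nu}(A)&=\sum_{i=1}^\nu D_\nn(\chi_{\Omega_i}I_s)\,A\,D_\nn(\chi_{\Omega_i}I_t),\label{eq:BJ}\\
\btril_{\Omega_1,\ldots,\Omega_\nu}(A)&=\sum_{1\le j\le i\le\nu}D_\nn(\chi_{\Omega_i}I_s)\,A\,D_\nn(\chi_{\Omega_j}I_t).\label{eq:BGS}
\end{align}
When the sets partition $[0,1]^d$, these are the BJ and BGS preconditioners of $A$.
\end{definition}

For $\Omega\subseteq[0,1]^d$, let $R_\Omega$ be the matrix formed by the nonzero rows of $D_\nn(\chi_\Omega I_s)$.
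These are distinct rows of the identity, so
\begin{equation}\label{eq:R}
R_\Omega R_\Omega^T=I,\qquad R_\Omega^TR_\Omega=D_\nn(\chi_\Omega I_s).
\end{equation}

\begin{definition}[\textbf{additive/multiplicative Schwarz preconditioners}]
Let $A$ be square of size $N(\nn)s$.
If $R_\Omega AR_\Omega^T$ is invertible, the local solver on $\Omega$, or restriction-inversion-expansion (RIE) of $A$, is
\[ \rie_\Omega(A)=R_\Omega^T(R_\Omega AR_\Omega^T)^{-1}R_\Omega; \]
it is understood to be $O$ if $\Omega$ contains no grid point.
For sets $\Omega_1,\ldots,\Omega_\nu$ whose union is $[0,1]^d$, put
\begin{equation}\label{eq:ASMS}
P^{AS}_{\Omega_1,\ldots,\Omega_\nu}(A)=\Biggl[\sum_{i=1}^\nu\rie_{\Omega_i}(A)\Biggr]^{-1},\qquad
P^{MS}_{\Omega_1,\ldots,\Omega_\nu}(A)=A\Biggl[I-\prod_{i=\nu}^1\bigl(I-\rie_{\Omega_i}(A)A\bigr)\Biggr]^{-1}.
\end{equation}
Each of these matrices is said to be defined if all the inverses occurring in it exist.
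\end{definition}

\section{Preliminaries}\label{sec:prel}

\subsection{Convergence of sets}

\begin{definition}[\textbf{regular sets and convergence of sets}]\label{def:conv}
A set $\Omega\subseteq[0,1]^d$ is regular (Peano--Jordan measurable) if its boundary has measure zero.
For $\Omega_n\subseteq[0,1]^d$, we write $\Omega_n\conv\Omega$ if $N_\nn^{\Omega_n\triangle\Omega}=o(N(\nn))$, where $\triangle$ is the symmetric difference.
\end{definition}

\begin{lemma}\label{lem:mask}
If $\Omega_n\conv\Omega$ and $\Omega$ is regular, then $\{D_\nn(\chi_{\Omega_n}I_r)\}_n\glt\chi_\Omega(\xx)I_r$ for each fixed $r\ge1$.
\end{lemma}
\begin{proof}
The function $\chi_\Omega$ is continuous off $\partial\Omega$, hence a.e., and $D_\nn(\chi_{\Omega_n}I_r)-D_\nn(\chi_\Omega I_r)$ has rank $rN_\nn^{\Omega_n\triangle\Omega}=o(N(\nn))$.
Apply {\bf GLT1}--{\bf GLT2}.
\end{proof}

\subsection{A formula for the RIE operator}

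The matrix $M$ in the next lemma has the rows of $A$ inside $\Omega$ and the rows of $I$ outside.
This is the familiar way of imposing Dirichlet conditions without changing the size of a linear system.

\begin{lemma}\label{lem:key}
Suppose that $X=\rie_\Omega(A)$ is defined, and let $D=D_\nn(\chi_\Omega I_s)$.
Then $M=I+D(A-I)$ is invertible and $X=M^{-1}D$.
\end{lemma}
\begin{proof}
Write $R=R_\Omega$.
By \eqref{eq:R}, $DX=X$ and $DAX=R^T(RAR^T)(RAR^T)^{-1}R=D$.
Therefore
\[ MX=X+DAX-DX=D,\qquad M\bigl[I-X(A-I)\bigr]=M-D(A-I)=I. \]
The second equation shows that $M$ is invertible, and the first then gives $X=M^{-1}D$.
\end{proof}

\section{Main results}\label{sec:main}

Given limit sets $\Omega_1,\ldots,\Omega_\nu$, we abbreviate $\chi_i=\chi_{\Omega_i}(\xx)$ and $c=\chi_1+\ldots+\chi_\nu$.

\subsection{GLT analysis of the BJ/BGS preconditioners}

The first result is \cite[Theorem~7.1]{GRS}.

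\begin{theorem}\label{thm:BJ}
Let $\{A_n\}_n\glt\kappa$ with $A_n$ of size $N(\nn)s\times N(\nn)t$.
For $i=1,\ldots,\nu$, let $\Omega_{i,n}\conv\Omega_i$ with $\Omega_i$ regular.
Then
\[ \bigl\{\bdiag_{\Omega_{1,n},\ldots,\Omega_{\nu,n}}(A_n)\bigr\}_n\glt c\kappa,\qquad
\bigl\{\btril_{\Omega_{1,n},\ldots,\Omega_{\nu,n}}(A_n)\bigr\}_n\glt\kappa\sum_{1\le j\le i\le\nu}\chi_{\Omega_i\cap\Omega_j}=\frac{c(c+1)}2\,\kappa. \]
In particular, both symbols equal $\kappa$ if $c=1$ a.e.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mask} and {\bf GLT2}, $\{D_\nn(\chi_{\Omega_{i,n}}I_s)A_nD_\nn(\chi_{\Omega_{j,n}}I_t)\}_n\glt\chi_i\chi_j\kappa$.
Sum over $i=j$ and over $j\le i$, and use $\chi_i^2=\chi_i$.
\end{proof}

\subsection{GLT analysis of the AS/MS preconditioners}

We begin with a single local solver.
The next theorem contains \cite[Theorem~7.2]{GRS}, where $\kappa$ is required to be invertible a.e.\ on the whole of $[0,1]^d\times[-\pi,\pi]^d$.

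\begin{theorem}\label{thm:rie}
Let $\{A_n\}_n\glt\kappa$ with $A_n$ square of size $N(\nn)s$, and let $\Omega_n\conv\Omega$ with $\Omega$ regular.
Suppose that $\kappa$ is invertible a.e.\ on $\Omega\times[-\pi,\pi]^d$ and that $\rie_{\Omega_n}(A_n)$ is defined for all $n$.
Then
\[ \{\rie_{\Omega_n}(A_n)\}_n\glt\chi_\Omega\,\kappa^{-1}, \]
where the right-hand side is read as $O$ for $\xx\notin\Omega$.
\end{theorem}
\begin{proof}
Put $D_n=D_\nn(\chi_{\Omega_n}I_s)$ and $M_n=I+D_n(A_n-I)$.
By Lemma~\ref{lem:mask} and {\bf GLT1}--{\bf GLT2},
\[ \{M_n\}_n\glt\xi=I_s+\chi_\Omega(\kappa-I_s)=\begin{cases}\kappa,&\xx\in\Omega,\\ I_s,&\xx\notin\Omega,\end{cases} \]
and $\xi$ is invertible a.e.
By Lemma~\ref{lem:key} and {\bf GLT2}--{\bf GLT3}, $\{\rie_{\Omega_n}(A_n)\}_n=\{M_n^{-1}D_n\}_n\glt\xi^{-1}\chi_\Omega=\chi_\Omega\kappa^{-1}$.
\end{proof}

We can now prove \cite[Theorem~7.3]{GRS}.

\begin{theorem}\label{thm:AS}
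Let $\{A_n\}_n\glt\kappa$ with $A_n$ square of size $N(\nn)s$ and $\kappa$ invertible a.e.
For every $n$, let $\Omega_{1,n},\ldots,\Omega_{\nu,n}$ have union $[0,1]^d$.
Suppose that $\Omega_{i,n}\conv\Omega_i$ for all $i$, where $\Omega_1,\ldots,\Omega_\nu$ are regular and have union $[0,1]^d$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $P_n^{AS}=P^{AS}_{\Omega_{1,n},\ldots,\Omega_{\nu,n}}(A_n)$ is defined for all $n$, then $\{P_n^{AS}\}_n\glt\kappa/c$. In particular, the symbol is $\kappa$ if $c=1$ a.e.
\item If $P_n^{MS}=P^{MS}_{\Omega_{1,n},\ldots,\Omega_{\nu,n}}(A_n)$ is defined for all $n$, then $\{P_n^{MS}\}_n\glt\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every $\xx$ lies in some $\Omega_i$, so $c\ge1$ and $\prod_i(1-\chi_i)=0$.
By Theorem~\ref{thm:rie} and {\bf GLT1}--{\bf GLT2}, the two matrices in square brackets in \eqref{eq:ASMS} form GLT sequences with symbols
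\[ \sum_{i=1}^\nu\chi_i\kappa^{-1}=c\,\kappa^{-1}\qquad\mbox{and}\qquad I_s-\prod_{i=\nu}^1\bigl(I_s-\chi_i\kappa^{-1}\kappa\bigr)=I_s. \]
Both symbols are invertible a.e., and {\bf GLT2}--{\bf GLT3} give the two conclusions.
\end{proof}

\section{On the invertibility of the symbol}\label{sec:inv}

Theorem~\ref{thm:BJ} allows any symbol, whereas Theorem~\ref{thm:AS} does not.
We show that the difference is caused by the overlap.
For partitions, the AS/MS preconditioners reduce to the BJ/BGS preconditioners.
This is classical, and it is the content of \cite[Theorems~6.1--6.2]{GRS}; we include a brief proof.

\begin{proposition}\label{prop:part}
Let $\Omega_1,\ldots,\Omega_\nu$ partition $[0,1]^d$, and suppose that every $X_i=\rie_{\Omega_i}(A)$ is defined.
Put $D_i=D_\nn(\chi_{\Omega_i}I_s)$, and let $J$ and $L$ be the matrices \eqref{eq:BJ} and \eqref{eq:BGS}.
Then $J$ is invertible and
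\[ J^{-1}=\sum_{i=1}^\nu X_i,\qquad X_i=D_iJ^{-1}=J^{-1}D_i=D_iJ^{-1}D_i,\qquad L\Biggl[I-\prod_{i=\nu}^1(I-X_iA)\Biggr]=A. \]
Hence the AS preconditioner equals $J$, and the MS preconditioner equals $L$ whenever it is defined.
\end{proposition}
\begin{proof}
We have $\sum_iD_i=I$, $D_iD_j=O$ for $i\ne j$, $X_i=D_iX_iD_i$ and $D_iAX_i=D_i$.
Thus $JX_i=D_i$, and summing over $i$ gives the first formula.
Multiplying it by $D_i$ on either side, or on both, gives the second.

Let $E_0=I$ and $E_k=(I-X_kA)E_{k-1}$, so that $D_kAE_k=O$.
Then $I-E_k=\sum_{j\le k}X_jAE_{j-1}=\sum_{j\le k}D_j(I-E_\nu)$, and therefore
\[ D_kA=D_kA(I-E_k)=\sum_{j\le k}D_kAD_j(I-E_\nu). \]
Summing over $k$ gives $A=L(I-E_\nu)$.
\end{proof}

Consequently, if the sets $\Omega_{i,n}$ partition $[0,1]^d$ for each $n$ and $c=1$ a.e., then the conclusions of Theorem~\ref{thm:AS} hold for any $\kappa$, by Theorem~\ref{thm:BJ}.
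With overlap, both conclusions can fail, even for symmetric positive definite matrices.

\begin{example}\label{exa}
Take $d=s=1$, $\nu=2$, and the fixed subdomains $\Omega_1=[0,\frac23]$, $\Omega_2=(\frac13,1]$.
On the grid with three points, a direct computation from \eqref{eq:ASMS} gives
\[ B=\begin{bmatrix}1&1&0\\1&3&1\\0&1&1\end{bmatrix},\qquad
P^{AS}(B)=\frac16\begin{bmatrix}5&3&1\\3&9&3\\1&3&5\end{bmatrix},\qquad
P^{MS}(B)=\begin{bmatrix}1&1&1/3\\1&3&1\\0&1&1\end{bmatrix}. \]
Let $\nn=3n$, $S_n=\diag(1,1/n,1)$ and $A_n=(S_nBS_n)\otimes I_n$, which is positive definite.
Since $S_nBS_n\to\diag(1,0,1)$, {\bf GLT1}--{\bf GLT2} give
\[ \{A_n\}_n\glt\kappa=\chi_{[0,1/3]\cup(2/3,1]}, \]
and $\kappa/c=\kappa$.
Because $S_n$ is diagonal, $\rie_{\Omega_i}(A_n)=(S_n^{-1}\rie_{\Omega_i}(B)S_n^{-1})\otimes I_n$.
It follows that $P(A_n)=(S_nP(B)S_n)\otimes I_n$ for $P=P^{AS},P^{MS}$.
The upper right $n\times n$ block of $P(A_n)-A_n$ is thus $\frac16I_n$ or $\frac13I_n$, so this matrix has at least $n$ singular values that are $\ge\frac16$.
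Hence $\{P(A_n)-A_n\}_n$ is not zero-distributed, and neither sequence of preconditioners has GLT symbol $\kappa$.
\end{example}

\section{Conclusions and perspectives}\label{sec:c}

The two main theorems of \cite{GRS} follow from the standard GLT rules, one rank count (Lemma~\ref{lem:mask}) and one matrix identity (Lemma~\ref{lem:key}).
The identity does not involve the complementary block of $A_n$.
This removes the perturbation argument, and it is also why Theorem~\ref{thm:rie} needs $\kappa$ to be invertible only over the subdomain.
Two questions are not addressed here.
\begin{enumerate}[nolistsep,leftmargin=*]
\item Rule {\bf GLT2} is applied a bounded number of times, so $\nu$ must be fixed. A growing number of subdomains calls for estimates that are uniform in $\nu$.
\item Example~\ref{exa} has an overlap of fixed width. It would be of interest to determine which singular symbols are admissible in Theorem~\ref{thm:AS} when the overlap is nonempty but vanishes in the limit.
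\end{enumerate}

\begin{thebibliography}{99}
\footnotesize

\bibitem{rg}
{\sc Barbarino G.}
{\em A systematic approach to reduced GLT.}
BIT Numer. Math. 62 (2022) 681--743.

\bibitem{bgR}
{\sc Barbarino G., Garoni C., Mazza M., Serra-Capizzano S.}
{\em Rectangular GLT sequences.}
Electron. Trans. Numer. Anal. 55 (2022) 585--617.

\bibitem{bgd}
{\sc Barbarino G., Garoni C., Serra-Capizzano S.}
{\em Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case.}
Electron. Trans. Numer. Anal. 53 (2020) 113--216.

\bibitem{BS}
{\sc B\"ottcher A., Silbermann B.}
{\em Analysis of Toeplitz Operators.}
2nd Edition, Springer, Berlin (2006).

\bibitem{GRS}
{\sc Garoni C., Rifqui A., Serra-Capizzano S.}
{\em Analysis of Block Jacobi/Gauss--Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations.}
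arXiv:2608.15183 (2026).

\bibitem{GLTbookI}
{\sc Garoni C., Serra-Capizzano S.}
{\em Generalized Locally Toeplitz Sequences: Theory and Applications (Volume I).}
Springer, Cham (2017).

\bibitem{GLH}
{\sc Garoni C., Serra-Capizzano S.}
{\em Block Jacobi/Gauss--Seidel preconditioning for GLT sequences, and GLH sequences.}
arXiv:2606.01888 (2026).

\bibitem{GV}
{\sc Golub G. H., Van Loan C. F.}
{\em Matrix Computations.}
4th Edition, The Johns Hopkins University Press, Baltimore (2013).

\bibitem{RRS1}
{\sc Rifqui A., Ratnani A., Serra-Capizzano S.}
{\em Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools -- Part I: Analysis of the preconditioners and numerical validation.}
arXiv:2602.04603 (2026).

\bibitem{RRS2}
{\sc Rifqui A., Ratnani A., Serra-Capizzano S.}
{\em Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools -- Part II: Analysis of the preconditioned matrix-sequences and numerical validation.}
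arXiv:2612.31702 (2026).

\bibitem{TW}
{\sc Toselli A., Widlund O.}
{\em Domain Decomposition Methods -- Algorithms and Theory.}
Springer, Berlin (2005).

\end{thebibliography}
\end{document}
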